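# The Memory Cost of Impartial Belief Evolution with Nondeterministic Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the belief evolution framework of Hunter and Delgrande, an agent reconciles its observations with its actions by discarding a minimal set of observations. We ask how much such an agent must remember when actions may be nondeterministic and all observations are equally reliable. We consider every non-randomized operator that bases its beliefs on minimal repairs, agrees with belief evolution when the repair is unique, and does not favour an observation for its position in the history. For $N$ states and histories of length at most $n$, with $N$ large and $n\ge N^3$, the optimal memory in the worst-case domain is
$$\Theta\big(\min\{N\log n,\ 2^N/\sqrt N\}\big)\text{ bits}.$$
Counting discarded observations is therefore optimal up to a constant factor until histories become doubly exponentially long. Moreover, no polynomial number of orderings on states can represent such an operator in all domains and for all histories. Skeptical belief evolution itself needs $3^N$ bits for unbounded histories, up to polynomial factors. Our result shows that, within this class of operators, the base $3$ can be lowered to $2$ and no further.

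## 1. Introduction

We study an agent that receives a history of the form
$$(Action)\cdot(Observation)\cdots(Action)\cdot(Observation)$$
one step at a time, and that must always be able to report its beliefs about the present state. Hunter and Delgrande (2011) show that a late observation can force the agent to reconsider the beginning of the history. Their *belief evolution* operators accordingly take the whole history as input. For a single observation, they prove that less is needed: it suffices to shift a total pre-order on states along the actions. They point out that this characterization does not carry over directly to several observations.

When conflicts are settled by recency, one pre-order still suffices. However, belief evolution is also intended for observations that are equally reliable, and then there is no reason to prefer the later ones. Our goal is to find out how small a summary of the history can be in this case. We allow any data structure, and we even allow belief evolution to be replaced by another operator.

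### 1.1 Contributions to Existing Research

We work with nondeterministic transition systems. Hunter and Delgrande allow these in their definition of update, but define belief evolution for deterministic systems. The extension is given in §2.3, and our lower bounds depend on it.

The first contribution is a lower bound that follows from two qualitative postulates. The agent must believe only states that some minimal repair allows, and it must treat observations impartially. For large $N$ and $n\ge N^3$, there is an $N$-state domain in which every such operator needs $\Omega(\min\{N\log n,2^N/\sqrt N\})$ bits. Thus the shifting characterization cannot be extended to equally reliable observations in general domains, whichever operator in this class is chosen.

The second contribution is a matching upper bound. The first term is attained by the familiar method of counting discarded observations. The second is attained by a new operator whose memory does not depend on $n$. This operator consults the initial plausibility ordering only when the repair is unique.

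The third contribution concerns the choice between set containment and cardinality in the definition of a repair. Hunter and Delgrande (2011, footnote 1) see no clear theoretical reason to prefer either. With nondeterministic actions, memory provides one. For $n\ge N^3$, their skeptical containment operator can need $\Omega(\min\{n/N,3^N/\sqrt N\})$ bits. Cardinality, with ties resolved by the initial ordering, needs only $O(N\log n)$.

## 2. Preliminaries

### 2.1 Motivating Example

A beaker is monitored in two sessions, and a reaction is certain to occur in one of them. In the first session, a reaction that lasts for one sensor reading produces an acid, while one that lasts for two readings produces a base. In the second session the products are exchanged. Any reaction begins at the start of its session. The sensor is read twice in each session, and it always reports that no reaction is taking place.

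There are two minimal repairs. Discarding the first reading of the first session leads to acid, and discarding the first reading of the second session leads to base. An agent that prefers recent observations believes that the beaker holds an acid. Had the sessions been held in the other order, it would believe that the beaker holds a base.

If the readings are equally reliable, the two histories should lead to the same belief. We do not prescribe which belief. The agent may suspend judgment, or it may choose acid both times.

### 2.2 Basic Notation and Terminology

Logarithms have base 2, and $[\ell]=\{1,\dots,\ell\}$. A *transition system* consists of a set $S$ of $N$ states and a relation $R\subseteq S\times\mathbf A\times S$, where $\mathbf A$ is a set of actions. Each action has at least one outcome in each state. The null action $\lambda$ fixes every state. For $X\subseteq S$, the *update* $X\diamond A$ is the set of outcomes of $A$ from states in $X$.

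The initial belief state $\kappa\neq\emptyset$ and its AGM revisions are given by a ranking $\mathrm{rk}:S\to\{0,\dots,N-1\}$ (Katsuno & Mendelzon, 1991). The states of least rank form $\kappa$, and $\kappa*X$ consists of the states of least rank in $X$.

An *observation* is a set $\alpha\subseteq S$, and $S$ is the null observation. A *step* is a pair $(A,\alpha)$. An action written alone stands for the step $(A,S)$. A *world view* is a sequence of steps $h=(A_1,\alpha_1)\cdots(A_\ell,\alpha_\ell)$.

### 2.3 Belief Evolution

A *run* of $h$ is a sequence $p=(s_0,\dots,s_\ell)$ with $(s_{i-1},A_i,s_i)\in R$ for all $i$. It *violates* the steps in $V(p)=\{i\in[\ell]\mid s_i\notin\alpha_i\}$. We put $\mathrm{rk}(p)=\mathrm{rk}(s_0)$.

**Definition 1** *For $D\subseteq[\ell]$, let*
$$Pairs_h(D)=\{(s_0,s_\ell)\mid p=(s_0,\dots,s_\ell)\text{ is a run of }h\text{ and }V(p)\subseteq D\},$$
*and let $E_h(D)$ be the set of second components of these pairs. A* repair *is a set $D$ that is minimal under containment subject to $E_h(D)\ne\emptyset$. Its* outcome *$Out_h(D)$ consists of the second components of those pairs whose first component has least rank. The* skeptical belief state *is*
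$$Sk(h)=\bigcup\{Out_h(D)\mid D\text{ is a repair of }h\}.$$

For deterministic systems, $Out_h(D)$ is the final belief state in Definition 6 of Hunter and Delgrande (2011), after the observations in $D$ are discarded. Likewise, $Sk(h)$ is the final belief state of their skeptical approach under equal reliability.

For nondeterministic systems, Definition 1 is what their construction gives if nondeterminism is regarded as ignorance (cf. Delgrande & Levesque, 2013). One adds to the initial state an unknown list of choices that resolves each action, lets the ranking ignore this list, and projects the result back to $S$.

## 3. Impartial Belief Change

Fix a transition system and a ranking. An *operator* with *horizon* $n$ is a function $B$ that assigns a subset of $S$ to each world view of length at most $n$.

### 3.1 Postulates

Let $h$ and $h'$ have the same length $\ell$. A *matching* is a permutation $\pi$ of $[\ell]$ such that observation $i$ of $h$ equals observation $\pi(i)$ of $h'$, for every $i$.

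**(Support)** $\emptyset\ne B(h)\subseteq\bigcup\{E_h(D)\mid D\text{ is a repair of }h\}$.

**(Agreement)** If $h$ has exactly one repair $D$, then $B(h)=Out_h(D)$.

**(Impartiality)** If a matching $\pi$ satisfies $Pairs_{h'}(\pi D)=Pairs_h(D)$ for every $D\subseteq[\ell]$, then $B(h)=B(h')$.

Support leaves the agent free to choose among the repairs and among their final states. Agreement covers all consistent world views, and all world views with just one non-null observation. It is not used in our lower bounds.

Impartiality does not say that steps can be reordered freely. It applies only when discarding corresponding observations always leaves exactly the same possibilities for the initial and final states. It also permits a bias among states, such as the preference for acid in §2.1.

Our operators will satisfy a stronger condition.

**(Strong Impartiality)** If a matching $\pi$ maps the repairs of $h$ onto those of $h'$, and $Pairs_{h'}(\pi D)=Pairs_h(D)$ for every repair $D$, then $B(h)=B(h')$.

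It is immediate that $Sk$ satisfies all four postulates.

### 3.2 Summarizing Histories

**Definition 2** *An operator $B$ with horizon $n$* uses $\beta$ bits *if there is a function $\mu$ on world views of length at most $n$, taking at most $2^\beta$ values, with the following property. Whenever $h$ and $h'$ have the same length and $\mu(h)=\mu(h')$,*

1. *$B(h)=B(h')$, and*
2. *$\mu(he)=\mu(h'e)$ for every step $e$ that stays within the horizon.*

Here $\beta$ is a non-negative integer, and $\mu(h)$ is the agent's epistemic state. The agent has a free clock and unlimited computation.

We say that two world views of equal length *collide* if they have the same value of $\mu$. Colliding world views give the same beliefs after any common continuation within the horizon.

**Example** Under recency, runs are compared lexicographically by $\big(\sum_{i\in V(p)}2^i,\ \mathrm{rk}(p)\big)$. Order the reachable states by their best runs. After an action, each state inherits the best position among its predecessors. After an observation $\alpha$, the states in $\alpha$ move ahead of all others, as in lexicographic revision (Nayak, 1994). Hence Support and Agreement alone can be satisfied with $O(N\log N)$ bits at every horizon.

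**Definition 3** *$M(N,n)$ is the least $\beta$ such that, for every $N$-state transition system and every ranking, some operator with horizon $n$ satisfies Support, Agreement and Impartiality and uses $\beta$ bits. $M^+(N,n)$ is defined in the same way with Strong Impartiality.*

Clearly $M(N,n)\le M^+(N,n)$.

## 4. Two Impartial Operators

### 4.1 Counting Discarded Observations

Give each run the key $(|V(p)|,\mathrm{rk}(p))$, and order keys lexicographically. Let $Count(h)$ be the set of final states of the runs with least key. This set is computed by standard dynamic programming (Viterbi, 1967).

**Proposition 1** *$Count$ satisfies Support, Agreement and Strong Impartiality, and $Count(h)\subseteq Sk(h)$. At horizon $n$ it uses $\lceil N\log(N(n+1)+1)\rceil$ bits.*

**Proof** A run with least key violates exactly a repair of minimum size, and it has least rank among the runs that do so. This gives $Count(h)\subseteq Sk(h)$, Support and Agreement. The result depends only on the sizes of the repairs and their sets $Pairs_h(D)$, which gives Strong Impartiality.

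For each state, store the least key of a run ending there, or $\infty$ if there is none. On the step $(A,\alpha)$, take the minimum over the $A$-predecessors, and add 1 to the first component for states outside $\alpha$. Each entry has at most $N(n+1)+1$ values. $\square$

### 4.2 An Operator Without Counters

Fix a linear order on the subsets of $S$ that extends containment.

**Definition 4** *If $h$ has exactly one repair $D$, let $First(h)=Out_h(D)$. Otherwise, let $First(h)$ be the first set in $\{E_h(D)\mid D\text{ is a repair of }h\}$.*

We will evaluate $First$ without keeping track of which sets are repairs. We use the following known result: the number of closure operations on an $N$-element set is $2^{O\left(\binom N{\lfloor N/2\rfloor}\right)}$ (Alekseev, 1989; Burosch, Demetrovics, Katona, Kleitman, & Sapozhenko, 1991). By complementing closed sets, the same bound holds for the number of union-closed families of subsets that contain $\emptyset$.

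**Proposition 2** *$First$ satisfies Support, Agreement and Strong Impartiality. It uses $O(2^N/\sqrt N)$ bits, independently of the horizon.*

**Proof** The postulates follow directly from Definition 4.

Let $\mathcal F(h)$ be the family of all unions of sets $E_h(D)$, including the empty union. Here $D$ ranges over all sets of steps. Let $X$ be the first non-empty member of $\mathcal F(h)$. Then $X$ contains some non-empty $E_h(D)$, and hence contains $E_h(D')$ for a repair $D'\subseteq D$. Since the order extends containment, $X=E_h(D')$. So $X$ is the first of the sets $E_h(D)$ with $D$ a repair.

On the step $e=(A,\alpha)$, the sets $E_{he}(\cdot)$ are the images of the sets $E_h(\cdot)$ under the two maps
$$X\mapsto X\diamond A,\qquad X\mapsto(X\diamond A)\cap\alpha .$$
Both maps preserve unions. Therefore $\mathcal F(he)$ is the closure under unions of the two images of $\mathcal F(h)$. The agent can thus maintain $\mathcal F(h)$, and by the cited result this takes $O(2^N/\sqrt N)$ bits.

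It remains to handle a unique repair. Call step $i$ *impossible* if $\alpha_i$ is disjoint from $S\diamond A_1\diamond\cdots\diamond A_i$. Every partial run can be extended, so these are exactly the steps violated by all runs. Every set $V(p)$ contains a repair. It follows that the repair is unique if and only if some run violates only impossible steps.

Store the set of reachable states. For each state, also store the least rank of a run that ends there and violates only impossible steps, or $\infty$ if there is none. To update these values, take minima over predecessors and then, unless the new step is impossible, assign $\infty$ to the states outside $\alpha$. The repair is unique exactly when some value is finite, and its outcome is then the set of states with least value. This takes $O(N\log N)$ further bits. $\square$

## 5. A Lower Bound for All Impartial Operators

The difficulty is that Support fixes the answer only when all repairs lead to the same single state. Recency answers all such cases with $O(N\log N)$ bits, so they cannot give the bound by themselves.

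We proceed in two stages. We first show that an impartial operator with little memory has no choice in certain further cases. We then show that answering those cases requires it to store many counters.

### 5.1 The Action Domain

Let $N\ge6$ and $m=N-4$. The system $T_N$ has a *waiting* state $w$, an *active* state $a$, two *product* states $g$ and $b$, and a set $J=\{t_1,\dots,t_m\}$ of *holding* states. Besides $\lambda$, it has two actions for each pair $s\ne s'$:

- $move(s,s')$ takes $s$ to $s'$;
- $try(s,s')$ takes $s$ to either $s$ or $s'$.

Both fix all other states. The ranking is arbitrary. A *reading* is the step $(\lambda,S\setminus\{a\})$. This is the only non-null observation used in this section.

Fix positive integers $L$ and $H$. A *schedule* is a function $d:J\cup\{g,b\}\to[H]$. The *session* with schedule $d$ consists of the following $H+N$ steps:

1. $try(w,a)$;
2. for $j=1,\dots,H$, a reading followed by $try(a,s)$ for each $s$ with $d(s)=j$, in a fixed order;
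3. $move(a,g)$.

Thus a run that becomes active can leave for $s$ after violating the first $d(s)$ readings of the session.

**Definition 5** *A* standard world view *consists of:*

1. *a* reset, *made up of $move(s,w)$ for each $s\neq w$;*
2. *$2L-1$ sessions;*
3. *a* routing, *made up of $move(t,\rho(t))$ for each $t\in J$, where $\rho:J\to\{g,b,w\}$;*
4. *a* closing session, *made up of $move(w,a)$, then $H$ readings with $try(a,g)$ inserted after reading $x$ and $try(a,b)$ after reading $y$, and finally $move(a,g)$. Here $x,y\in[H]$.*

*The closing session has* type *$(x,y)$. A session with schedule $d$ has type $(d_g,d_b)$, where*
$$d_s=\min\big(\{d(s)\}\cup\{d(t)\mid t\in J,\ \rho(t)=s\}\big).$$
*The* profile *of the world view is the multiset of its $2L$ types.*

Every standard world view has length
$$\ell(L,H)=2L(H+N)+N-1 .$$
A session with $d(g)=x$, $d(b)=y$ and $d(t)=H$ on $J$ has type $(x,y)$ under every routing. We call it *plain*. Using plain sessions, we see that every multiset of $2L$ types in $[H]^2$ is a profile.

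**Proposition 3** *Let $h$ be standard, with session types $(x_i,y_i)$ for $i\in[2L]$. For every $D$, we have $Pairs_h(D)=S\times E_h(D)$ and $E_h(D)\subseteq\{g,b\}$. Moreover:*

1. *$g\in E_h(D)$ if and only if, for some $i$, $D$ contains the first $x_i$ readings of session $i$;*
2. *$b\in E_h(D)$ if and only if, for some $i$, $D$ contains the first $y_i$ readings of session $i$.*

**Proof** The reset takes every state to $w$ without any violation, which gives the product form. After the reset, $g$ and $b$ are never left. After the routing, every run is in $\{w,g,b\}$, and the closing session takes $w$ to $g$ or $b$. So every run ends in $\{g,b\}$ and is active in some session.

Consider a run that ends in $g$, and let $i$ be the last session in which it is active. The run enters $a$ at the first step of that session. It leaves $a$ in one of three ways:

- for $g$, at the step $try(a,g)$;
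- for $g$, at the final step, after all $H$ readings;
- for a holding state $t$, after $d(t)$ readings.

In the third case it stays in $t$ until the routing. We cannot have $\rho(t)=w$, since the run would be active again in the closing session. So $\rho(t)=g$. In all three cases, the run violates at least the first $x_i$ readings of session $i$.

Conversely, a run may wait in $w$ until session $i$, become active, and take an exit that attains $x_i$. It ends in $g$ and violates exactly the first $x_i$ readings of that session. The argument for $b$ is the same, without the second case. $\square$

So a standard world view has one repair for each session, namely its first $\min(x_i,y_i)$ readings. This repair allows only $g$ if $x_i<y_i$, and only $b$ if $y_i<x_i$.

Let $B$ satisfy Support and Impartiality, with horizon at least $\ell(L,H)$. Given two standard world views with the same profile, pair their sessions by type, match the readings of paired sessions in order, and match the null observations arbitrarily. By Proposition 3 and Impartiality, $B$ has the same value on both.

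We may therefore write $f(P)$ for the value of $B$ on the profile $P$. We write multisets additively. Support gives
$$f(2L\cdot(x,y))=\begin{cases}\{g\}&\text{if }x<y,\\ \{b\}&\text{if }y<x.\end{cases}\tag{1}$$

### 5.2 What a Small Memory Must Ignore

Say that a type $\tau'$ *delays* a type $\tau$ if it is obtained from $\tau$ by increasing one coordinate. A delay can reverse the product that a session supports. For example, $(3,2)$ delays $(1,2)$.

**Proposition 4** *Let $B$ satisfy Support and Impartiality on $T_N$, with horizon at least $\ell(L,H)$. Suppose that $B$ uses fewer than $L$ bits and that $2L\le\binom m{\lfloor m/2\rfloor}$. If $\tau,\tau'\in[H]^2$ and $\tau'$ delays $\tau$, then*
$$f(L\tau+L\tau')=f(2L\tau).$$

**Proof** Let $\tau=(x,y)$ and $\tau'=(x',y)$ with $x<x'$. The other case is obtained by exchanging $g$ and $b$ in the schedules and the routing below.

Choose $2L$ distinct sets $U_{i,0},U_{i,1}\subseteq J$, for $i\in[L]$, all of size $\lfloor m/2\rfloor$. For each such set $U$, define a schedule by
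$$d_U(g)=x',\qquad d_U(b)=y,\qquad d_U(t)=\begin{cases}x&\text{if }t\in U,\\ H&\text{if }t\in J\setminus U.\end{cases}$$
For $z\in\{0,1\}^L$, let $h_z$ be the reset followed by the sessions for $U_{1,z_1},\dots,U_{L,z_L}$. These $2^L$ world views have equal length, so two of them, $h_z$ and $h_{z'}$, collide. Choose $i$ with $z_i\ne z'_i$ and put $U=U_{i,z_i}$. This set is used once in $h_z$ and never in $h_{z'}$.

Consider the routing that sends $U$ to $w$ and $J\setminus U$ to $g$. Under it, the session for $U$ has type $\tau'$. Every other chosen set has an element outside $U$, so its session has type $\tau$.

Let $P$ be any multiset of $L$ types. Continue both world views by $L-1$ plain sessions, this routing and a closing session, chosen so that the new sessions have the types in $P$. The collision gives
$$f(P+(L-1)\tau+\tau')=f(P+L\tau).$$
Taking $P=(L-j)\tau+j\tau'$, we obtain
$$f\big((2L-j-1)\tau+(j+1)\tau'\big)=f\big((2L-j)\tau+j\tau'\big).$$
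The result follows by chaining these equalities for $j=0,\dots,L-1$. $\square$

**Example** Suppose that $L$ sessions each explain the history with one false reading and lead to $g$, having type $(1,2)$. Suppose that $L$ others each need two false readings and lead to $b$, having type $(3,2)$. All $2L$ explanations are minimal under containment. Nevertheless, an operator as in Proposition 4 must believe $g$. It follows the smaller count, although no postulate mentions counting.

### 5.3 What a Small Memory Must Retain

**Proposition 5** *Let $B$ satisfy Support and Impartiality on $T_N$ with horizon $n$, and suppose that it uses $\beta$ bits. Put $L=\beta+1$, and let $q$ be a positive integer. If*
$$2L\le\binom m{\lfloor m/2\rfloor}\qquad\text{and}\qquad\ell(L,2q)\le n,$$
*then $\beta\ge\lfloor m/2\rfloor\log q$. If $B$ also satisfies Strong Impartiality, then $\beta\ge m\log q$.*

**Proof** Put $H=2q$ and $k=\lfloor m/2\rfloor$. For $c\in[q]^k$, define a schedule by
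$$d_c(t_{2r-1})=2c_r-1,\qquad d_c(t_{2r})=2c_r\qquad(r\in[k]),$$
with all other values equal to $H$. Let $h_c$ be the reset followed by $L$ sessions with schedule $d_c$.

Suppose that $q^k>2^\beta$. Then $h_c$ and $h_{c'}$ collide for some $c\neq c'$. We may assume that $i=c_r<c'_r=j$ for some $r$. Define
$$\tau=(2i-1,\,2i),\qquad\sigma=(2j-1,\,2i),\qquad\tau'=(2j-1,\,2j).$$
Then $\sigma$ delays $\tau$, and $\tau'$ delays $\sigma$. Note also that $2i<2j-1$.

Continue both world views by $L-1$ plain sessions of type $\sigma$, a routing, and a closing session of type $\sigma$. The routing sends $t_{2r-1}$ to $g$, $t_{2r}$ to $b$, and all other holding states to $w$. The resulting profiles are $L\tau+L\sigma$ and $L\tau'+L\sigma$. By Proposition 4 and (1),
$$f(L\tau+L\sigma)=f(2L\tau)=\{g\},\qquad f(L\sigma+L\tau')=f(2L\sigma)=\{b\}.$$
This contradicts the collision. Hence $q^k\le2^\beta$.

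Under Strong Impartiality, take $c\in[q]^m$ instead. Set $d_c(t_r)=2c_r-1$ and $d_c(g)=d_c(b)=H$. Given a collision with $i=c_r<c'_r=j$, use the same continuation, but route $t_r$ to $g$ and all other holding states to $w$.

The first $L$ sessions now have type $(2i-1,H)$ in one world view and $(2j-1,H)$ in the other. By Proposition 3, replacing these types by $\tau$ and $\tau'$ changes neither the readings that form the repairs nor their sets of pairs. So Strong Impartiality leaves the values of $f$ unchanged, and we reach the same contradiction. Hence $q^m\le2^\beta$. $\square$

We can now prove the main result.

**Proposition 6** *There is a constant $N_0$ such that, uniformly for $N\ge N_0$ and $n\ge N^3$, both $M(N,n)$ and $M^+(N,n)$ are*
$$\Theta\big(\min\{N\log n,\ 2^N/\sqrt N\}\big).$$
*The lower bound holds on $T_N$, with any ranking, for every operator satisfying Support and Impartiality.*

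*Moreover, if $N\to\infty$, $\log n/\log N\to\infty$ and $\log n=o(2^N/N^{3/2})$, then*
$$M^+(N,n)=(1+o(1))\,N\log n .$$

**Proof** The upper bounds follow from Propositions 1 and 2.

For the lower bound, let $B$ use $\beta$ bits. Put $L=\beta+1$ and $C=\binom m{\lfloor m/2\rfloor}$, so that $C=\Theta(2^N/\sqrt N)$. If $L>C/2$ or $L>N\log n$, we are done. Otherwise, let
$$q=\Big\lfloor\frac n{8N\log n}\Big\rfloor .$$
Then $4Lq\le n/2$. Since $N\le n^{1/3}$, for $N_0$ large enough we also have $2LN+N\le n/2$ and $q\ge\sqrt n$. Thus $\ell(L,2q)\le n$, and Proposition 5 gives $\beta\ge\frac12\lfloor m/2\rfloor\log n$.

Under the assumptions of the last statement, we eventually have $n\ge N^3$ and $N\log n\le C/2$. For a strongly impartial operator, either $L>N\log n$, or Proposition 5 gives
$$\beta\ge m\log q=(N-4)\big(\log n-\log N-\log\log n-O(1)\big).$$
In both cases $\beta\ge(1-o(1))N\log n$. $\square$

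The number of actions in $T_N$ is not essential. Keep only $\lambda$, one $move$ and one $try$, and add an $N$-cycle and a transposition of two of its neighbouring states. By conjugation, each action of $T_N$ is a word in these five actions, of a common length $O(N^2)$ after padding with $\lambda$. Place each observation at the end of the corresponding word. An operator for the five-action system then induces one for $T_N$ with the same memory, and Support and Impartiality are inherited. So the same order of lower bound holds with five actions when $n\ge N^6$.

## 6. Comparison with Related Work

### 6.1 Skeptical Belief Evolution

The closest earlier proposal for equally reliable observations is the skeptical operator of Hunter and Delgrande (2011). The next result measures its distance from the optimum.

**Proposition 7**

1. *On every $N$-state system, $Sk$ uses $N3^N$ bits at every horizon. On deterministic systems it uses $O(N^2)$ bits.*
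2. *On $T_N$, for large $N$ and horizon $n\ge N^3$, it needs $\Omega(\min\{n/N,\ 3^N/\sqrt N\})$ bits.*

**Proof** (1) Write $p'\prec p$ if $V(p')\subsetneq V(p)$, or if $V(p')=V(p)$ and $\mathrm{rk}(p')<\mathrm{rk}(p)$. Then $Sk(h)$ consists of the final states of the $\prec$-minimal runs.

Associate with a run $p$ the triple $(s,X,Y)$. Here $s$ is its final state, $X$ is the set of final states of runs $p'\prec p$, and $Y$ is the set of final states of runs with $V(p')\subseteq V(p)$. Since $X\subseteq Y$, there are at most $N3^N$ triples. If $p$ is extended to $s'$ on the step $(A,\alpha)$, its triple becomes
$$\begin{aligned}
&\big(s',\ (X\diamond A)\cap\alpha,\ (Y\diamond A)\cap\alpha\big)&&\text{if }s'\in\alpha,\\
&\big(s',\ (X\diamond A)\cup((Y\diamond A)\cap\alpha),\ Y\diamond A\big)&&\text{if }s'\notin\alpha .
\end{aligned}$$
So the agent can maintain the set of triples that occur, and read $Sk(h)$ from those with $X=\emptyset$.

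In a deterministic system there are just $N$ runs. It suffices to maintain their current states and the containment relation among their sets $V(p)$.

(2) Let $Z=\{z\in\{0,1,2\}^m\mid\sum_r z_r=m\}$. Its size is the central trinomial coefficient, which is $\Theta(3^N/\sqrt N)$. The *block* for $z\in Z$ consists of:

- $try(w,a)$;
- a reading, followed by $try(a,t_r)$ for each $r$ with $z_r=2$;
- a reading, followed by $try(a,t_r)$ for each $r$ with $z_r=1$;
- $try(a,g)$ and $move(a,w)$.

Pad every block with $\lambda$ to length $N+1$. The *test* for $z$ has at most $N-1$ steps:

- $move(t_r,w)$ when $z_r=2$, and $move(t_r,b)$ when $z_r=0$;
- the step $o=(\lambda,\{w,b\})$;
- $move(w,a)$, followed by a last reading.

Let $h$ consist of the reset, some distinct blocks, and the test for $z$. We claim that $g\in Sk(h)$ if and only if the block for $z$ occurs.

For an occurring block $z'$, let $D(z')$ consist of its two readings and $o$. Every run ending in $g$ violates all of some $D(z')$, and each $D(z')$ is the exact violation set of such a run. Because of the reset, $Out_h=E_h$ on repairs. Hence $g\in Sk(h)$ if and only if some $D(z')$ is a repair.

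Consider a run with $V(p)\subseteq D(z')$. It cannot be active in another block, and it must avoid violating the last reading. So it becomes active in block $z'$ and leaves either for $g$, or for some $t_r$ with $z'_r\ge1\ge z_r$. Each of these exits is taken by such a run.

If it leaves for $g$, then $V(p)=D(z')$. If it leaves for $t_r$, it violates the first reading, violates the second exactly when $z'_r=1$, and violates $o$ exactly when $z_r=1$. In this case $V(p)\ne D(z')$ exactly when $z'_r>z_r$. Therefore $D(z')$ is a repair if and only if $z'\le z$ in every coordinate. As the coordinate sums agree, this means $z'=z$. The claim follows.

Now suppose that $Sk$ uses $\beta$ bits, and that $L=\beta+1$ satisfies $2L\le|Z|$ and $(L+2)(N+1)\le n$. Choose $L$ disjoint pairs in $Z$. Form $2^L$ world views, each consisting of the reset and one block from each pair. Two of them collide. The test for a block that occurs in only one of them separates their beliefs, a contradiction. Hence $\beta+1>\min\{|Z|/2,\ n/(N+1)-2\}$. $\square$

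### 6.2 Orderings and Epistemic States

It is well known that beliefs alone do not determine iterated change (Darwiche & Pearl, 1997; Berger, Lehmann, & Schlechta, 1999). Schwind, Konieczny and Pino Pérez (2022) show that total pre-orders cannot represent all Darwiche–Pearl operators. Liberatore (2023) compares the sizes of different representations of a given pre-order. These results leave an agent free to choose an operator with a simple representation. Under our postulates that freedom disappears.

**Proposition 8** *There is a constant $c$ such that the following hold for all large $N$ and every operator on $T_N$ that satisfies Support and Impartiality.*

1. *If the horizon is at least $N^c$, its epistemic states cannot be total pre-orders on subsets of $S$.*
2. *If it is defined on world views of all lengths, and its epistemic states are tuples of $k$ relations of arity $d$ on $S$, then $kN^d=\Omega(2^N/\sqrt N)$.*

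**Proof** There are at most $(N+1)^N$ total pre-orders on subsets of $S$. For $c$ large enough, Proposition 6 with $n=N^c$ requires more epistemic states than this. In the second case there are at most $2^{kN^d}$ epistemic states, and we apply Proposition 6 with $n=2^{2^N}$. $\square$

Several accounts of fallible actions and sensors use integer ranks in the tradition of Spohn (1988), including those of Hunter and Delgrande (2015) and Claßen and Delgrande (2021). There the numbers are part of the semantics. Proposition 8 gives an independent reason to use them. One counter per state, together with an initial rank, implements an impartial operator, whereas polynomially many orderings cannot.

### 6.3 Automata and Voting

Distinguishing prefixes by their continuations is the classical method of Nerode (1958). Chevaleyre, Lang, Maudet and Ravilly-Abadie (2009) use it to measure how compactly votes can be summarized for a given voting rule. Our Impartiality postulate is an analogue of anonymity in voting.

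Amarilli, Kimelfeld, Labbé and Mengel (2024) show that keeping the containment-maximal matches of an automaton preserves regularity, but can increase its size exponentially. Pairs of state sets like those in Proposition 7(1) are used to select maximal matches by Grez, Riveros and Ugarte (2019). These works fix the function to be computed. In our setting the operator may choose among the repairs, and Proposition 4 is the step that removes enough of this choice to obtain a lower bound.

## 7. Discussion

We have determined, up to a constant factor, the worst-case memory needed to treat observations impartially when actions may be nondeterministic and $n\ge N^3$. Counting is optimal until $\log n$ reaches the order of $2^N/N^{3/2}$. Beyond that point, the operator $First$ is optimal. The exponential cost is due to impartiality, since recency satisfies Support and Agreement with $O(N\log N)$ bits. It also requires nondeterminism, by Proposition 7(1).

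Two questions remain open. First, one could strengthen Support to $\emptyset\ne B(h)\subseteq Sk(h)$, so that the initial ranking is respected within every repair. Our lower bound still applies. It remains tight when $N\log n=O(2^N/\sqrt N)$, by Proposition 1. It also remains tight for all $n\geq N^3$ when $\kappa=S$, since then $First(h)\subseteq Sk(h)$. For arbitrary rankings and unbounded histories, we only know that the optimum lies between $\Omega(2^N/\sqrt N)$ and $N3^N$.

Second, our operators are not randomized. An agent that is impartial only in distribution might need less memory, because the exact equalities chained in Proposition 4 would no longer be available.

## References

Alekseev, V. B. (1989). On the number of intersection semilattices (in Russian). *Diskretnaya Matematika*, *1*(2), 129–136.

Amarilli, A., Kimelfeld, B., Labbé, S., & Mengel, S. (2024). Skyline operators for document spanners. In *Proceedings of ICDT 2024*. arXiv:2304.06155.

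Berger, S., Lehmann, D., & Schlechta, K. (1999). Preferred history semantics for iterated updates. *Journal of Logic and Computation*, *9*(6), 817–833.

Burosch, G., Demetrovics, J., Katona, G. O. H., Kleitman, D. J., & Sapozhenko, A. A. (1991). On the number of databases and closure operations. *Theoretical Computer Science*, *78*(2), 377–381.

Chevaleyre, Y., Lang, J., Maudet, N., & Ravilly-Abadie, G. (2009). Compiling the votes of a subelectorate. In *Proceedings of IJCAI 2009*.

Claßen, J., & Delgrande, J. (2021). An account of intensional and extensional actions, and its application to belief, nondeterministic actions, and fallible sensors. In *Proceedings of KR 2021*.

Darwiche, A., & Pearl, J. (1997). On the logic of iterated belief revision. *Artificial Intelligence*, *89*, 1–29.

Delgrande, J., & Levesque, H. (2013). A formal account of nondeterministic and failed actions. In *Proceedings of IJCAI 2013*.

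Grez, A., Riveros, C., & Ugarte, M. (2019). A formal framework for complex event processing. In *Proceedings of ICDT 2019*.

Hunter, A., & Delgrande, J. (2011). Iterated belief change due to actions and observations. *Journal of Artificial Intelligence Research*, *40*, 269–304. arXiv:1401.3867.

Hunter, A., & Delgrande, J. (2015). Belief change with uncertain action histories. *Journal of Artificial Intelligence Research*, *53*, 779–824.

Katsuno, H., & Mendelzon, A. (1991). Propositional knowledge base revision and minimal change. *Artificial Intelligence*, *52*, 263–294.

Liberatore, P. (2023). Representing states in iterated belief revision. arXiv:2305.09200.

Nayak, A. (1994). Iterated belief change based on epistemic entrenchment. *Erkenntnis*, *41*, 353–390.

Nerode, A. (1958). Linear automaton transformations. *Proceedings of the American Mathematical Society*, *9*, 541–544.

Schwind, N., Konieczny, S., & Pino Pérez, R. (2022). On the representation of Darwiche and Pearl's epistemic states for iterated belief revision. In *Proceedings of KR 2022*.

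Spohn, W. (1988). Ordinal conditional functions: A dynamic theory of epistemic states. In *Causation in Decision, Belief Change, and Statistics*, Vol. II, pp. 105–134. Kluwer.

Viterbi, A. (1967). Error bounds for convolutional codes and an asymptotically optimum decoding algorithm. *IEEE Transactions on Information Theory*, *13*(2), 260–269.
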